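\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\N{\mathsf N}
\def\F{\mathscr F}\def\cY{\mathcal Y}\def\cW{\mathcal W}\def\eps{\varepsilon}
\def\XX{\bm X}\def\WW{\bm W}\def\VV{\bm V}\def\ZZ{\bm Z}\def\TT{\bm T}
\def\MM{\bm M}\def\GG{\bm G}\def\HH{\bm H}
\def\xx{\bm x}\def\yy{\bm y}\def\zz{\bm z}
\def\KL{D_{\rm KL}}\def\Law{{\rm Law}}\def\Tr{\operatorname{Tr}}
\def\Cov{\operatorname{Cov}}\def\op{{\rm op}}\def\de{{\rm d}}\def\hh{\mathsf h}

\begin{document}

\title{Hidden components in overparametrized projection pursuit:\\
From detection thresholds to identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
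\maketitle

\begin{abstract}
Take $n$ points in $\R^d$, possibly labelled, with $n/d\to\alpha$. Their feasible set consists of the limiting empirical distributions of their $m$-dimensional projections. Even for pure Gaussian noise, this set contains many non-Gaussian laws. If the points have a hidden component of fixed dimension, when does the feasible set change, and how much of the hidden law does it determine?

We answer both questions exactly. For every $m$ and every hidden law with finite second moments, the feasible set equals that of noise if and only if $\alpha\le\alpha_m$, where $\alpha_m$ is given by an entropy formula over matrices of rank at most $m$. For hidden laws of finite relative entropy, we prove that the feasible sets are a complete invariant. Two models have the same feasible sets if and only if an explicit marginal of their hidden laws agrees up to rotation. This happens if and only if the two point clouds can be coupled so that all but a vanishing fraction of corresponding points are at vanishing distance. The results cover non-Gaussian component analysis and multi-index models.
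\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{Projection pursuit with a hidden component}

Projection pursuit \cite{FT74} searches a data set for low-dimensional projections with unusual histograms. When the sample size and the dimension are comparable, such projections exist even in pure noise \cite{DF84,BKN18}. Montanari and Zhou \cite{MZ22} studied the set of all limiting histograms of Gaussian points, with and without labels, and proved inner and outer bounds on it. Later work concerns the part of this set that efficient algorithms can reach \cite{MZ24,MZ26,HSS26}. Parisi-type formulas for its support function were conjectured in \cite{MZ24,MZ26}. For one-dimensional projections of noise the associated free energy is now known; see \cite{Ope26} and the account in \cite{CM26}.

These works fix the data distribution and describe its feasible set. We ask the inverse question: \emph{what does the feasible set say about the data distribution?}

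Let $\cY$ be a Polish space of labels. A \emph{model} is the law $\nu$ of a pair $(Y,U)\in\cY\times\R^k$ with $\E\|U\|^2<\infty$. It generates data $(\yy,\XX)=(y_i,\xx_i)_{i\le n}$ by
\[
\xx_i=\VV u_i+(I_d-\VV\VV^\top)\zz_i,\qquad (y_i,u_i)\sim\nu,\quad \zz_i\sim\N(0,I_d).
\]
Here $\VV$ is uniform on the set $O(d,k)$ of $d\times k$ matrices with orthonormal columns, and all draws are independent. We write $\P_\nu$ for the law of the data. Under the \emph{null} law $\P_0$, the $\xx_i$ are standard Gaussian and independent of the labels. Models that we compare always share the same label distribution.

If $\cY$ is a single point, this is non-Gaussian component analysis, and $\P_0$ is the unsupervised model of \cite{MZ22}. Their supervised model is the case $\cY=\{\pm1\}$, $U\sim\N(0,I_k)$, $\P(Y=1\mid U)=\varphi(U)$. There $\P_0$ corresponds to random labels.

Let $\rho$ be the metric for weak convergence specified in the notations below. For $n/d\to\alpha\in(0,\infty)$, set
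\begin{gather*}
\hat P_{\WW}=\frac1n\sum_{i=1}^n\delta_{(y_i,\WW^\top\xx_i)},\qquad
\Delta_n(P)=\min_{\WW\in O(d,m)}\rho(\hat P_{\WW},P),\\
\F^\nu_{m,\alpha}=\big\{P:\ \Delta_n(P)\to0\text{ in $\P_\nu$-probability}\big\}.
\end{gather*}
This is the feasible set of \cite{MZ22}. We write $\F^0_{m,\alpha}$ for the feasible set under the null. Our results are as follows.

\begin{description}
\item[Exact threshold for every $m$.] We determine the value $\alpha_m(\nu)$ such that $\F^\nu_{m,\alpha}=\F^0_{m,\alpha}$ if and only if $\alpha\le\alpha_m(\nu)$. The answer is a finite-dimensional formula, although no such description of either set is known.
\item[An explicit witness.] Above the threshold, we exhibit a law that is feasible under $\nu$ but not under the null. If $\nu$ has finite relative entropy and $m\ge k$, searching for this law is a test whose error exponent is optimal among all tests.
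\item[A complete invariant.] For models of finite relative entropy, the feasible sets determine, up to rotation, a marginal of $\nu$ that we call its visible part. They determine nothing else.
\end{description}

The potential in our formulas is the replica symmetric potential of Bayesian inference. Its relation to mutual information was established for single-index models in \cite{BKM19} and extended to multi-index models, under regularity assumptions, in \cite{AMB18}. We do not claim that relation as new, but we prove the bound that we need, in the generality that we need. The closest precedents for our first two results are the spectral transition in spiked covariance models \cite{BBP05,BS06}, the optimality of the maximum likelihood threshold in tensor PCA \cite{JLM20}, and the optimal M-estimators of \cite{AG16} for log-concave models. Each of these concerns a particular objective function, whereas equality of feasible sets concerns all objectives at once. We know of no precedent for the third result.

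Sections \ref{sec:det} and \ref{sec:id} state the results, and Section \ref{sec:tech} explains the method. The appendices contain the proofs.

\subsection*{Notations}

On $\cY\times\R^m$ we use the metric $\rho((y,u),(y',u'))=\min\{1,\,{\rm dist}(y,y')+\|u-u'\|\}$. For probability measures, $\rho(P,P')$ is the corresponding $W_1$ distance. If $P$ has label marginal $P_Y$, we set
\[
D(P)=\KL\big(P\,\|\,P_Y\otimes\N(0,I_m)\big).
\]
The letters $Z,Z'$ denote independent standard Gaussian vectors. For $A\in\R^{k\times m}$ with $\|A\|_\op\le1$, and for $0\preceq Q\preceq I_k$, let
\[
\nu[A]=\Law\big(Y,\ A^\top U+(I_m-A^\top A)^{1/2}Z\big),\qquad \nu_Q=\nu[Q^{1/2}].
\]
For $A\in O(k,m)$, this is the marginal of $\nu$ on the range of $A$. We have $\nu[A][A']=\nu[AA']$. By data processing, $D(\nu[A])$ therefore depends only on $AA^\top$, and is nondecreasing in it. Integrals $\int\cdot\,\de\WW$ are with respect to the uniform probability measure, denoted by ${\rm Unif}$. The columns of $\WW_\perp$ complete those of $\WW$ to an orthonormal basis.

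\section{Main results: Detection}\label{sec:det}

\subsection{The threshold for $m$-dimensional projections}

For $0\preceq Q\prec I_k$, define
\begin{gather*}
\kappa(Q)=-\frac12\log\det(I-Q)-\frac12\Tr Q=\sum_{j\ge2}\frac{\Tr Q^j}{2j},\\
\Psi_\nu(Q)=\alpha D(\nu_Q)-\kappa(Q),\qquad
\Lambda_\nu=\Lambda_\nu(\alpha)=\sup_{0\preceq Q\prec I}\Psi_\nu(Q)\ge0.
\end{gather*}

\begin{thm}[Detection threshold]\label{thm:thr}
For every model $\nu$ and every $m\ge1$, we have $\F^0_{m,\alpha}\subseteq\F^\nu_{m,\alpha}$. Equality holds if and only if
\[
\alpha\le\alpha_m(\nu):=\inf\Big\{\frac{\kappa(Q)}{D(\nu_Q)}:\ 0\preceq Q\prec I_k,\ \ 1\le{\rm rank}\,Q\le m\Big\}.
\]
A ratio with zero denominator is read as $+\infty$.
\end{thm}

\begin{rem}
For $\alpha\le\alpha_m(\nu)$, the proof applies to $\min_{\WW}F(\hat P_{\WW})$ for any $\rho$-Lipschitz functional $F$. Its values under $\P_\nu$ and $\P_0$ differ by $o(1)$. In particular, for every bounded Lipschitz loss of $(y,\WW^\top\xx)$, the optimal training error is asymptotically the same with true labels and with random labels.
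\end{rem}

\subsection{A distribution that witnesses the hidden component}

Assume now that $D(\nu)<\infty$. This holds, for instance, whenever $\cY$ is finite and $U$ is standard Gaussian. Then $\Psi_\nu$ attains its maximum (see Appendix \ref{app:pre}).

\begin{defn}[Witness]
Let $Q$ be a maximizer of $\Psi_\nu$. If $Q$ is nonsingular, set $H=Q^{1/2}U+(I-Q)^{1/2}Z$ and
\[
P_Q=\Law\big(Y,\ Q^{-1/2}\,\E[U\mid Y,H]\big).
\]
If $Q$ is singular, apply this definition to the marginal of $\nu$ on the range of $Q$.
\end{defn}

\begin{thm}[Optimality of the witness]\label{thm:wit}
Assume $D(\nu)<\infty$, and let $Q$ be a maximizer of $\Psi_\nu$, of rank $r$.
\begin{itemize}
\item[(a)] For every $m\ge r$, we have $P_Q\otimes\N(0,I_{m-r})\in\F^\nu_{m,\alpha}$.
\item[(b)] For every $\eps>0$ there is $\delta>0$ such that, for all large $n$,
\[
\P_0\big(\Delta_n(P_Q)\le\delta\big)\le e^{-d(\Lambda_\nu-\eps)}.
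\]
\item[(c)] If events $E_n$ satisfy $\P_0(E_n)\le e^{-d(\Lambda_\nu+c)}$ for some $c>0$ and all large $n$, then $\P_\nu(E_n)\to0$.
\end{itemize}
\end{thm}

Consider the test that rejects the null when some projection has empirical law within $\delta$ of $P_Q$. By (a) its power tends to one. By (b) and (c), its false alarm exponent approaches the best possible value as $\delta\to0$.

\begin{rem}
This test minimizes a distance between distributions. We do not show that an average of per-sample losses can replace it, and we make no claim about computational efficiency.
\end{rem}

\subsection{Two examples}

\noindent\emph{A Gaussian spike.} Let $\nu=\N(0,1+\theta)$ with $\theta>0$. Then $D(\nu_q)=\frac12(\theta q-\log(1+\theta q))$, and $\alpha_1=\theta^{-2}$. Above this value the maximizer and the witness are
\[
q=\frac{\alpha\theta^2-1}{\alpha\theta^2+\theta},\qquad
P_q=\N\Big(0,\ (1+\theta)\Big(1+\frac1{\alpha\theta}\Big)\Big).
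\]
This variance is the outlier eigenvalue of \cite{BS06}. The general witness can thus be viewed as a nonlinear analogue of an outlier.

The top singular vector shows that $\nu$ itself is feasible under the null for all $\alpha\le(\sqrt{1+\theta}-1)^{-2}$, a value larger than $4\alpha_1$. Searching for the hidden law is therefore strictly worse than searching for the witness.

\medskip
\noindent\emph{The dimension of the projection matters.} Let $Y$ be the reflection of $\R^2$ across a uniformly random line. Given $Y$, let $U\sim\N(0,I_2+\theta Y)$, with $0<\theta<1$. Then
\[
D(\nu_Q)=\sum_{j\ge2}\frac{(-\theta)^j}{2j}\,\E\Tr(QY)^j.
\]
H\"older's inequality gives $|\E\Tr(QY)^j|\le\Tr Q^j$. If $Q$ has rank one, the bound improves to $\frac12\Tr Q^j$. Both bounds are attained for $j=2$, the first at multiples of the identity. Letting $Q\to0$, we find $\alpha_1=2\theta^{-2}$ and $\alpha_2=\theta^{-2}$.

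\section{Main results: Identifiability}\label{sec:id}

At a given $\alpha$, only some hidden directions may affect the feasible set. The next definition isolates them.

\begin{defn}[Visible part]
Assume $D(\nu)<\infty$. Choose a maximizer of $\Psi_\nu$ of smallest rank. The marginal of $\nu$ on its range is a \emph{visible part} of $\nu$ at ratio $\alpha$.
\end{defn}

\begin{defn}[Congruence]
Two models are \emph{congruent} at ratio $\alpha$ if their data sets can be coupled so that
\[
\frac1n\sum_{i=1}^n\E\,\rho\big((y_i,\xx_i),(y_i',\xx_i')\big)\longrightarrow0.
\]
\end{defn}

Congruence is a strong requirement. The points have norm about $\sqrt d$, and most of them must move by $o(1)$.

\begin{thm}[Feasible sets are a complete invariant]\label{thm:id}
Let $\nu,\nu'$ be models of dimensions $k,k'$, with $D(\nu)$ and $D(\nu')$ finite. For every $\alpha\in(0,\infty)$, the following are equivalent.
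\begin{itemize}
\item[(i)] $\F^\nu_{m,\alpha}=\F^{\nu'}_{m,\alpha}$ for $m=\max(k,k')$.
\item[(ii)] $\F^\nu_{m,\alpha}=\F^{\nu'}_{m,\alpha}$ for every $m$.
\item[(iii)] $\nu$ and $\nu'$ are congruent at ratio $\alpha$.
\item[(iv)] Their visible parts have the same dimension and agree up to an orthogonal transformation.
\end{itemize}
\end{thm}

Any choice of visible parts can be used in (iv). Taking $\nu'=\nu$ shows that the visible part is unique up to an orthogonal transformation.

\begin{rem}
For the supervised model of \cite{MZ22} with $k=1$, Theorems \ref{thm:thr} and \ref{thm:id} give an all-or-nothing statement. If $\alpha\le\alpha_1$, the set $\F^\varphi_{1,\alpha}$ depends on the link $\varphi$ only through $\P(Y=1)$. If $\alpha>\alpha_1$, by however little, it determines $\varphi$ almost everywhere, up to the reflection $u\mapsto-u$.
\end{rem}

\section{Proof techniques}\label{sec:tech}

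\noindent\emph{Below the threshold.} An $m$-dimensional projection meets at most $m$ hidden directions, so it suffices to treat marginals of $\nu$ of that dimension. After regularization, each such marginal has KL divergence from the null at most a small multiple of $n$. Concentration then transfers feasibility to the null, as in the quiet planting method \cite{AC08}. We bound the divergence by a maximum principle, following Mourrat's Hamilton--Jacobi approach \cite{Mou21}.

\medskip
\noindent\emph{Above the threshold.} Treat $(Y,H)$ as a new label, and the normalized residual $U-\E[U\mid Y,H]$ as a new hidden variable. Maximality of $Q$ implies that this residual model is at or below its own threshold. This has two consequences. First, an iteration of Bolthausen's type \cite{Bol14}, as used in \cite{MZ24,MZ26}, realizes $P_Q$ under $\P_\nu$. Second, a projection of \emph{noise} with law $P_Q$ can be completed to many projections with law $\nu$. Their volume exceeds its expectation by a factor $e^{d\Lambda_\nu}$, so such a projection is unlikely to exist.

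The completion must succeed for all starting projections at once. We use the fact that an average over nearly orthogonal directions is insensitive to perturbations of the data. This is a version of the idea behind the generalized TAP free energy of Subag \cite{Sub24} and Chen, Panchenko and Subag \cite{CPS23}.

\medskip
\noindent\emph{Identifiability.} Suppose that $\nu$ and $\nu'$ have the same feasible sets. We run the completion for $\nu$ inside data drawn from $\nu'$. An entropy count shows that the data orthogonal to the completed projection are nearly Gaussian, which gives congruence.

To recover the hidden law, we hold out a few samples. There are only $e^{o(d)}$ essentially different witness projections, too few to overfit these samples. The held-out points then force the witnesses of the two models to span the same subspace. Finally, $Q$ can be read off from the Fisher information of the held-out law, and $\nu$ follows by deconvolution.

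\appendix

\section{Preliminaries}\label{app:pre}

All statements hold along any sequence with $n,d\to\infty$ and $n/d\to\alpha$. We use the following standard facts.

The Donsker--Varadhan formula states that $\KL(P\|P')$ is the supremum of $\int g\,\de P$ over $\rho$-Lipschitz $g$ with $\int e^g\,\de P'=1$. Talagrand's inequality \cite{Tal96} states that $W_2(P,\gamma)^2\le2\KL(P\|\gamma)$ for a standard Gaussian measure $\gamma$ in any dimension.

With $R=Q(I-Q)^{-1}$, computing differential entropies gives
\begin{equation}\label{eq:immse}
D(\nu_Q)=\frac12\log\det(I+R)-I(U;R^{1/2}U+Z\mid Y)+\frac12\Tr\big(Q(\E UU^\top-I)\big).
\end{equation}
The mutual information is $C^1$ on $R\succeq0$, with gradient $\frac12\E\Cov(U\mid Y,R^{1/2}U+Z)$ \cite{PV06}. Thus $D(\nu_Q)$ is finite and $C^1$ on $0\preceq Q\prec I$. Moreover, $D(\nu_{tQ})=o(t)$ as $t\to0$ if $\E[U\mid Y]=0$. If $D(\nu)<\infty$, then $\Psi_\nu$ attains its maximum, and all maximizers lie in the compact set $\{\kappa\le\alpha D(\nu)\}$.

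\begin{lem}\label{lem:basic}
Fix $P$ and write $\Delta_n=\Delta_n(P)$.
\begin{itemize}
\item[(a)] Under any model, $\Delta_n-\E_\nu\Delta_n\to0$ in probability. Also $|\E_\nu\Delta_n-\E_0\Delta_n|^2\le\KL(\P_\nu\|\P_0)/(2n)$.
\item[(b)] For models of equal dimension, $|\E_\nu\Delta_n-\E_{\nu'}\Delta_n|\le\rho(\nu,\nu')$.
\item[(c)] $\E_\nu\Delta_n\le\E_{\nu[A]}\Delta_n+o(1)$. In particular $\F^{\nu[A]}_{m,\alpha}\subseteq\F^\nu_{m,\alpha}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Given $\VV$, the samples are independent, and the law of $\Delta_n$ does not depend on $\VV$. One sample changes $\Delta_n$ by at most $1/n$. Hence $\E e^{t(\Delta_n-\E\Delta_n)}\le e^{t^2/(8n)}$ under every model, which implies both claims.

(b) Use the same $\VV$ and $\zz_i$ in both models, and couple the $(y_i,u_i)$ optimally.

(c) The model $\nu\otimes\N(0,I)$ generates the same data as $\nu$ and has $\nu[A]$ as a marginal. So we may assume that $U=(U',U'')$ and $\nu[A]=\Law(Y,U')$. Generate data from this marginal, with frame $\VV'$, and let $\WW$ attain $\Delta_n$. Draw a uniform frame $\VV''$ orthogonal to $\VV'$, and draw $u_i''$ given $(y_i,u_i')$. The points $\xx_i+\VV''(u_i''-\VV''^\top\xx_i)$ follow the model $\nu$. Since $\E\|\WW^\top\VV''\|_F^2=O(1/d)$, the law $\hat P_{\WW}$ changes by $o(1)$.
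\end{proof}

Call $\nu$ \emph{regular} if its density $p(y,u)$ with respect to $\nu_Y\otimes\N(0,I_k)$ is bounded, bounded away from zero, and Lipschitz in $u$ uniformly in $y$.

Given any model and $s,b\in(0,1)$, choose $t$ with $\P(\|U\|>t)\le b$. Let $B$ be the product of $\bm1\{\|U\|\le t\}$ and an independent ${\rm Bernoulli}(1-b)$ variable. Set $U'=\sqrt s\,U+\sqrt{1-s}\,Z$ if $B=1$, and $U'=Z$ otherwise. We call $\nu'=\Law(Y,U')$ the \emph{regularization} of $\nu$. Let $\hh$ be the entropy of $B$. Then $\hh\to0$ as $b\to0$, and $U'\to U$ in probability as $(s,b)\to(1,0)$.

\begin{lem}\label{lem:reg}
The model $\nu'$ is regular, and $D(\nu'_Q)\le D(\nu_{sQ})+\hh$ for $0\preceq Q\preceq I$. Consequently,
\begin{equation}\label{eq:reg}
\Psi_{\nu'}(Q)\le\Lambda_\nu+\alpha\hh-\tfrac14(1-s^2)\|Q\|_F^2 .
\end{equation}
\end{lem}

\begin{proof}
The density of $\nu'$ is
\[
\P(B=0\mid Y=y)+(1-s)^{-k/2}\,\E\Big[B\exp\Big(\frac{\|U\|^2}2-\frac{\|\sqrt s\,u-U\|^2}{2(1-s)}\Big)\,\Big|\,Y=y\Big],
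\]
so $\nu'$ is regular. Adding $B$ to the label increases $D$ by an amount in $[0,\hh]$. Given $B=1$, the laws $\nu'_Q$ and $\nu_{sQ}$ agree. Given $B=0$, the first has zero divergence. This proves the bound on $D(\nu_Q')$. Finally, $\kappa(Q)-\kappa(sQ)\ge\frac14(1-s^2)\|Q\|_F^2$ by the series for $\kappa$.
\end{proof}

The next proposition is proved in Appendix \ref{app:kl}, independently of Appendices \ref{app:det} and \ref{app:id}.

\begin{prop}\label{prop:kl}
\begin{itemize}
\item[(a)] If $D(\nu)<\infty$, then $\KL(\P_\nu\|\P_0)\le d\Lambda_\nu+o(d)$.
\item[(b)] If $\Lambda_\nu=0$ and $\nu'$ is its regularization, then
\[
\limsup_{n\to\infty}\ \E_{\nu'}\big\|\E_{\nu'}[\VV\VV^\top\mid\yy,\XX]\big\|_\op\le C(\alpha,k,s)\sqrt{\hh}.
\]
\end{itemize}
\end{prop}

\section{Proofs for Section \ref{sec:det}: Detection}\label{app:det}

In the first three subsections, $D(\nu)<\infty$ and $Q$ is a nonsingular maximizer of $\Psi_\nu$. We write
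\begin{gather*}
K=I-Q,\qquad a=\E[U\mid Y,H],\qquad \xi=K^{-1/2}(U-a),\\
N=\Cov(\xi\mid Y,H)-I .
\end{gather*}
Let $p_Q(y,h)$ be the density of $\nu_Q$ with respect to $\nu_Y\otimes\N(0,I_k)$. It is positive and smooth in $h$. Let $\sigma=\nabla_h\log p_Q$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:tweedie}
Q^{-1/2}a=H+Q^{-1}K\sigma(Y,H),\qquad
\nabla_h\sigma=Q^{1/2}K^{-1/2}NK^{-1/2}Q^{1/2}.
\end{equation}

\subsection{The residual model}

Let $\pi$ be the model with label $(Y,H)$ and hidden variable $\xi$.

\begin{lem}\label{lem:res}
We have $\Lambda_\pi=0$, and
\begin{equation}\label{eq:fisher}
\alpha\,\E[\sigma\sigma^\top]=Q^2K^{-1},\qquad
\alpha D(\pi)-\tfrac12\log\det K=\alpha D(\nu)-\Lambda_\nu .
\end{equation}
Moreover $\E\|N\|_F^2<\infty$, and the map $\mathcal N(S)=\alpha\E[NSN]$ on symmetric matrices has spectral radius at most one.
\end{lem}

\begin{proof}
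Set $\tilde U=K^{-1/2}(U-Q^{1/2}H)=K^{1/2}U-Q^{1/2}Z$. By \eqref{eq:tweedie}, $\tilde U=\xi+v$, where $v=K^{1/2}Q^{-1/2}\sigma$ is a function of $(Y,H)$.

Fix $0\preceq S\preceq I$. The triple $(Y,H,S^{1/2}\tilde U+(I-S)^{1/2}Z')$ has law $\nu[A]$ with $A=(Q^{1/2},K^{1/2}S^{1/2})$. Here $AA^\top=Q_S:=Q+K^{1/2}SK^{1/2}$. Apply the chain rule, and subtract the conditional mean $S^{1/2}v$ from the last coordinate. This gives
\begin{equation}\label{eq:chain}
D(\nu_{Q_S})=D(\nu_Q)+D(\pi_S)+\tfrac12\Tr(S\,\E vv^\top).
\end{equation}
For $S\prec I$ we also have $\kappa(Q_S)=\kappa(Q)+\kappa(S)+\frac12\Tr(SQ)$. Therefore
\[
\Psi_\nu(Q_S)-\Psi_\nu(Q)=\Psi_\pi(S)+\tfrac12\Tr\big(S(\alpha\E vv^\top-Q)\big).
\]
Replace $S$ by $tS$ and let $t\to0$. The left side is $o(t)$, because $Q$ is an interior maximizer. So is $\Psi_\pi(tS)$, because $\E[\xi\mid Y,H]=0$. Hence $\alpha\E vv^\top=Q$, which is the first identity in \eqref{eq:fisher}. It follows that $\Psi_\pi(S)=\Psi_\nu(Q_S)-\Psi_\nu(Q)\le0$. The second identity follows from \eqref{eq:chain} at $S=I$.

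Gaussians maximize entropy at given covariance. Hence $D(\pi_{tS})$ is at least the expected divergence of $\N(0,I+tS^{1/2}NS^{1/2})$ from $\N(0,I)$. Divide $\alpha D(\pi_{tS})\le\kappa(tS)$ by $t^2$ and use Fatou's lemma:
\[
\alpha\E\Tr(SNSN)\le\Tr S^2\qquad\text{for all }S\succeq0.
\]
The case $S=I$ gives integrability. The map $\mathcal N$ preserves the semidefinite cone. By the Perron--Frobenius theorem for cones, its spectral radius is an eigenvalue with an eigenvector $S\succeq0$. The last display bounds this eigenvalue by one.
\end{proof}

\subsection{The witness is feasible}

\begin{lem}\label{lem:amp}
Under $\P_\nu$ there are random $\WW\in O(d,k)$ with $\VV^\top\WW=Q^{1/2}$ and $\rho(\hat P_{\WW},P_Q)\to0$ in probability.
\end{lem}

\begin{proof}
The matrix $\ZZ=\XX\VV_\perp$ is standard Gaussian and independent of the variables $\ell_i=(y_i,u_i)$. Define
\[
f(\ell,z)=Q^{-1}K^{1/2}\sigma(y,Q^{1/2}u+K^{1/2}z).
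\]
We will find $\TT\in O(d-k,k)$ such that the empirical law of $(\ell_i,(\ZZ\TT)_i)$ converges to $\Law(\ell,Z+f(\ell,Z))$. By \eqref{eq:tweedie}, the frame $\WW=\VV Q^{1/2}+\VV_\perp\TT K^{1/2}$ then has the required properties.

Lemma \ref{lem:res} gives $\alpha\E ff^\top=I$. The Jacobian of $f$ in $z$ is $J_f=Q^{-1/2}NQ^{1/2}$. So the map $\mathcal A_f(S)=\alpha\E[J_fSJ_f^\top]$ is conjugate to $\mathcal N$, and its spectral radius is at most one.

We first simplify $f$. Approximate $(1-\eps)f$, together with its Jacobian, in $L^2$. Use a function that is smooth and compactly supported in $z$ and depends on $\ell$ through a finite partition. Then add a linear function of an independent vector of random signs, included in $\ell$, to restore $\alpha\E ff^\top=I$. By a diagonal argument, it suffices to treat such functions. For them, $\mathcal A_f$ has spectral radius strictly less than one.

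Let $\TT^0=0$, and let $\HH^0\in\R^{n\times k}$ be an independent standard Gaussian matrix. Applying $f$ row by row, iterate
\[
\TT^{t+1}=d^{-1}\ZZ^\top f(\bm\ell,\HH^t)-\alpha\TT^t(\E J_f)^\top,\qquad
\HH^{t+1}=\ZZ\TT^{t+1}-f(\bm\ell,\HH^t).
\]
The state evolution theorem \cite{JM13,GB23} gives the following for each fixed $t$, in probability. The matrix $(\TT^{t+1})^\top\TT^{t+1}$ tends to $I$, and the empirical law of the rows of $(\bm\ell,\HH^t,\HH^{t+1})$ tends to $\Law(\ell,H^t,H^{t+1})$. Here the $H^t$ are jointly Gaussian and independent of $\ell$, each with law $\N(0,I)$. The matrices $C_t=\E[H^{t+1}(H^t)^\top]$ satisfy
\[
C_0=0,\qquad C_{t+1}=\alpha\E\big[f(\ell,H^{t+1})f(\ell,H^t)^\top\big].
\]
Suppose that $0\preceq C_t\preceq I$. Then $H^t$ and $H^{t+1}$ are conditionally i.i.d.\ given a common part $G\sim\N(0,C_t)$. So $C_{t+1}\succeq0$, and the Gaussian Poincar\'e inequality yields
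\[
0\preceq I-C_{t+1}=\alpha\E\Cov\big(f(\ell,H^t)\mid\ell,G\big)\preceq\mathcal A_f(I-C_t).
\]
Thus $C_t\to I$. Since $\ZZ\TT^{t+1}=\HH^{t+1}+f(\bm\ell,\HH^t)$, it remains to orthonormalize $\TT^{t+1}$ and let $t\to\infty$ slowly.
\end{proof}

\subsection{Completing a witness}

Let $\cW_\delta=\{\WW\in O(d,k):\rho(\hat P_{\WW},P_Q)\le\delta\}$. The next lemma is the main step in all three theorems.

\begin{lem}\label{lem:comp}
For all $\eps,L>0$ there is $\delta>0$ such that the following holds for large $n$, outside an event of $\P_0$-probability $e^{-Ld}$. For every $\WW_0\in\cW_\delta$ there is a probability measure $\mu$ on $O(d,k)$ with
\begin{gather*}
\int\rho(\hat P_{\WW},\nu)\,\mu(\de\WW)\le\eps,\qquad
\Big\|\int\WW\mu(\de\WW)-\WW_0Q^{1/2}\Big\|_F\le\eps,\\
\KL(\mu\|{\rm Unif})\le nD(\nu)-d\Lambda_\nu+\eps d .
\end{gather*}
\end{lem}

\begin{proof}
We prove the bounds with a constant multiple of $\eps$.

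\emph{Step 1: a set of good matrices.} Let $\zeta>0$ be arbitrary, and let $\pi'$ be a regularization of $\pi$. Draw $n$ samples from $\pi'$ in dimension $d-k$. Call the labels $(y_i^\circ,h_i)$, the data matrix $\ZZ'$, and the posterior law of the hidden frame $\mu_0$. Let $a_i$ be the value of $a$ at $(y_i^\circ,h_i)$.

Since $\Lambda_\pi=0$, \eqref{eq:reg} gives $\Lambda_{\pi'}\le\alpha\hh$. Apply Proposition \ref{prop:kl}(a), and Talagrand's inequality conditionally on the labels. We obtain a standard Gaussian matrix $\ZZ$ with rows $\zz_i$, independent of the labels, such that $\E\|\ZZ-\ZZ'\|_F^2\le2n\hh+o(n)$. Consider the conditions
\begin{gather}
\KL(\mu_0\|{\rm Unif})\le n(D(\pi)+\eps),\label{eq:g1}\\
\int\rho\Big(\frac1n\sum_{i=1}^n\delta_{(y_i^\circ,\ a_i+K^{1/2}\TT^\top\zz_i)},\ \nu\Big)\mu_0(\de\TT)\le\eps,\label{eq:g2}\\
\Big\|\int\TT\TT^\top\mu_0(\de\TT)\Big\|_\op\le\zeta,\label{eq:g3}\\
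\rho\Big(\frac1n\sum_{i=1}^n\delta_{(y_i^\circ,\,Q^{-1/2}a_i)},\ P_Q\Big)\le\eps.\label{eq:g4}
\end{gather}
The mean of the left side of \eqref{eq:g1} is the mutual information between the frame and the data. It is at most $nD(\pi')\le n(D(\pi)+\hh)$. So for $\hh\le\eps/2$, Markov's inequality gives \eqref{eq:g1} with probability at least $2c$, where $c=\eps/(4D(\pi)+4\eps)$.

A posterior sample has the same joint law with the data as the true frame. Also $a+K^{1/2}\xi=U$. Hence the mean of the left side of \eqref{eq:g2} is as small as we wish, for $s$ near one, $b$ small and $n$ large. With $s$ fixed, Proposition \ref{prop:kl}(b) gives the same conclusion for \eqref{eq:g3} as $b\to0$. Condition \eqref{eq:g4} follows from the law of large numbers. Thus all four conditions hold together with probability at least $c$.

By Fubini's theorem, we can fix \emph{deterministic} labels satisfying \eqref{eq:g4} with the following property. The closed set $\mathcal G$ of matrices $\ZZ$ for which some measure $\mu_0$ satisfies \eqref{eq:g1}--\eqref{eq:g3} has Gaussian measure at least $c$.

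\emph{Step 2: one starting frame.} Fix $\WW_1\in O(d,k)$ and $L_1\ge1$, and take $\zeta=(\eps/L_1)^2$. Under $\P_0$, condition on $(\yy,\XX\WW_1)$, and suppose that $\rho(\hat P_{\WW_1},P_Q)\le\eps$. Reorder the deterministic labels, and the rows of the matrices in $\mathcal G$, so that
\[
\frac1n\sum_{i=1}^n\rho\big((y_i,Q^{1/2}\WW_1^\top\xx_i),(y_i^\circ,a_i)\big)\le2\eps .
\]
The matrix $\ZZ_1=\XX\WW_{1,\perp}$ is still standard Gaussian. By Gaussian concentration, outside an event of probability $e^{-L_1^2n/4}$ there is $\ZZ\in\mathcal G$ with $\|\ZZ_1-\ZZ\|_F\le L_1\sqrt n$. For its measure $\mu_0$, condition \eqref{eq:g3} gives
\[
\int\|(\ZZ_1-\ZZ)\TT\|_F^2\,\mu_0(\de\TT)\le\zeta\|\ZZ_1-\ZZ\|_F^2\le\eps^2n .
\]
So \eqref{eq:g2} holds for $\ZZ_1$ with $2\eps$ in place of $\eps$, however large $L_1$ is.

A uniform frame can be written as
\[
\WW=\WW_1A+\WW_{1,\perp}\TT(I-A^\top A)^{1/2},
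\]
with $\TT$ uniform and independent of $A$. The density of $A$ is $\det(I-A^\top A)^{(d-2k-1)/2}$ times a constant of polynomial order in $d$ \cite[Prop.~7.3]{Eat89}. Define $\mu$ by drawing $\TT$ from $\mu_0$ and conditioning $A$ on $\|A-Q^{1/2}\|_F\le1/d$. By \eqref{eq:g1} and \eqref{eq:fisher},
\[
\KL(\mu\|{\rm Unif})\le n(D(\pi)+\eps)-\tfrac d2\log\det K+o(d)=nD(\nu)-d\Lambda_\nu+\eps n+o(d).
\]
By \eqref{eq:g3}, the mean of $\mu$ is within $\sqrt{k\zeta}+o(1)$ of $\WW_1Q^{1/2}$. If $\|\XX\|_\op=O(\sqrt n)$, then also $\int\rho(\hat P_{\WW},\nu)\,\de\mu\le4\eps+o(1)$.

\emph{Step 3: all starting frames.} Choose $C$ with $\P_0(\|\XX\|_\op>C\sqrt n)\le\frac12e^{-Ld}$, and set $\delta=\eps/(1+C)$. Take a $\delta$-net of $O(d,k)$ in Frobenius norm, of size at most $(1+2\sqrt k/\delta)^{dk}$. When $\|\XX\|_\op\le C\sqrt n$, every $\WW_0\in\cW_\delta$ is within $\delta$ of a net point $\WW_1$ with $\rho(\hat P_{\WW_1},P_Q)\le\eps$. The net does not depend on $L_1$. Choose $L_1$ so large that a union bound over the net costs at most $\frac12e^{-Ld}$.
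\end{proof}

We record a consequence. For $g$ Lipschitz with $\E e^{g(Y,Z)}=1$, and for $\GG\in\R^{d\times k}$, set
\[
\mathcal Z(\GG)=\int\exp\Big(\sum_{i=1}^ng(y_i,\WW^\top\xx_i)+\sqrt d\,\langle\GG,\WW\rangle\Big)\de\WW .
\]
Note that $\E_0\mathcal Z(0)=1$. For any $\mu$, $\log\mathcal Z(\GG)$ is at least the $\mu$-average of the exponent minus $\KL(\mu\|{\rm Unif})$. Choose $g$ with $\int g\,\de\nu$ close to $D(\nu)$, and then apply Lemma \ref{lem:comp} with a sufficiently small error. We find that for all $\eps,L>0$ there are $g$ and $\delta$ such that, outside an event of $\P_0$-probability $e^{-Ld}$,
\begin{equation}\label{eq:gibbs}
\log\mathcal Z(\GG)\ge d(\Lambda_\nu-\eps)+\sqrt d\,\big(\langle\GG,\WW_0Q^{1/2}\rangle-\eps\|\GG\|_F\big)
\quad\text{for all }\GG\text{ and all }\WW_0\in\cW_\delta .
\end{equation}

\subsection{Proof of Theorem \ref{thm:wit}}

Parts (a) and (b) are trivial if $r=0$. Otherwise, replace $\nu$ by its marginal on the range of $Q$. This preserves $\Lambda_\nu$, and by Lemma \ref{lem:basic}(c) it can only shrink the feasible set.

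For (a), set aside $m-r$ directions orthogonal to $\VV$, and apply Lemma \ref{lem:amp} in the remaining ones. Then append the directions that were set aside. For (b), apply \eqref{eq:gibbs} with $\GG=0$, and then Markov's inequality to $\mathcal Z(0)$.

For (c), return to the original $\nu$, and let $F_n$ be the event in (b). By (a), $\P_\nu(F_n)\to1$. Apply data processing to the partition into $E_n$, $F_n\setminus E_n$ and the rest:
\[
\KL(\P_\nu\|\P_0)\ge d(\Lambda_\nu+c)\,\P_\nu(E_n)+d(\Lambda_\nu-\eps)\,\P_\nu(F_n\setminus E_n)-\log3 .
\]
Proposition \ref{prop:kl}(a) now gives $\limsup_n\P_\nu(E_n)\le\eps/c$, and $\eps$ is arbitrary.\qed

\subsection{Proof of Theorem \ref{thm:thr}}

The inclusion is Lemma \ref{lem:basic}(c) with $A=0$.

Suppose that $\alpha>\alpha_m(\nu)$. Choose $Q$ of rank $r\le m$ with $\Psi_\nu(Q)>0$, and let $A\in O(k,r)$ span its range. For $s<1$, the model $\bar\nu=\nu[\sqrt s\,A]$ has $D(\bar\nu)<\infty$ by \eqref{eq:immse}. For $s$ near one,
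\[
\Psi_{\bar\nu}(A^\top QA/s)=\alpha D(\nu_Q)-\kappa(Q/s)>0.
\]
Thus $\Lambda_{\bar\nu}>0$. Theorem \ref{thm:wit}(a) gives a law in $\F^{\bar\nu}_{m,\alpha}\subseteq\F^\nu_{m,\alpha}$ that has the witness of $\bar\nu$ as a marginal. By Theorem \ref{thm:wit}(b), this law is not in $\F^0_{m,\alpha}$.

Suppose that $\alpha\le\alpha_m(\nu)$, and let $r=\min(m,k)$. Every $r$-dimensional marginal $\bar\nu$ of $\nu$ has $\Lambda_{\bar\nu}=0$. Its regularization $\bar\nu'$ has $\Lambda_{\bar\nu'}\le\alpha\hh$. By Lemma \ref{lem:basic}(a),(b) and Proposition \ref{prop:kl}(a),
\[
\limsup_n|\E_{\bar\nu}\Delta_n(P)-\E_0\Delta_n(P)|\le\rho(\bar\nu,\bar\nu')+\sqrt{\hh/2}.
\]
Letting $(s,b)\to(1,0)$ shows that the left side is zero.

Fix $\eps>0$. Choose finitely many $r$-dimensional subspaces $E_j\subseteq\R^k$ such that every $r$-dimensional subspace is mapped to one of them by an orthogonal $O$ with $\|O-I\|_\op\le\eps$. For $\WW\in O(d,m)$, the columns of $\VV^\top\WW$ lie in an $r$-dimensional subspace. With the corresponding $O$, the frame $\WW+\VV(O-I)\VV^\top\WW$ has its columns in $\VV E_j\oplus{\rm range}(\VV_\perp)$. The $i$-th projected point moves by at most $\eps\|u_i\|$. Hence
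\[
\Delta_n(P)\ge\min_j\Delta_n^{(j)}(P)-\frac\eps n\sum_{i=1}^n\|u_i\|,
\]
where $\Delta_n^{(j)}$ is computed from the data restricted to $\VV E_j\oplus{\rm range}(\VV_\perp)$.

These restricted data follow an $r$-dimensional marginal of $\nu$, in ambient dimension $d-k+r$. So each $\Delta_n^{(j)}(P)$ concentrates around its null mean in that dimension. Lowering the ambient dimension can only increase the null mean. Therefore $\E_\nu\Delta_n(P)\ge\E_0\Delta_n(P)-\eps\E\|U\|-o(1)$. Since $\eps$ is arbitrary, $\F^\nu_{m,\alpha}\subseteq\F^0_{m,\alpha}$.\qed

\section{Proofs for Section \ref{sec:id}: Identifiability}\label{app:id}

In the next two lemmas, $D(\nu)$ and $D(\nu')$ are finite, $Q$ is a nonsingular maximizer of $\Psi_\nu$, and $\Lambda_{\nu'}\le\Lambda_\nu$. The data are drawn from $\P_{\nu'}$, while $\cW_\delta$ refers to the witness $P_Q$ of $\nu$.

\subsection{A shared witness implies congruence}

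\begin{lem}\label{lem:cong}
If $P_Q\in\F^{\nu'}_{k,\alpha}$, then $\nu$ and $\nu'$ are congruent.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:comp} with $L>\Lambda_{\nu'}$. By Theorem \ref{thm:wit}(c), its exceptional event is negligible under $\P_{\nu'}$ as well. By assumption, $\cW_\delta$ is nonempty with high probability. Let $\eps\to0$ slowly, and select the measure $\mu$ measurably. Draw $\WW$ from $\mu$, or uniformly if no such measure exists. Then $\hat P_{\WW}\to\nu$ in probability, and
\[
I(\WW;\yy,\XX)\le\E\KL(\mu\|{\rm Unif})\le nD(\nu)-d\Lambda_\nu+o(n).
\]
Together with Proposition \ref{prop:kl}(a), this gives
\[
\E\KL\big(\Law(\yy,\XX\mid\WW)\,\|\,\P_0\big)=\KL(\P_{\nu'}\|\P_0)+I(\WW;\yy,\XX)\le nD(\nu)+o(n).
\]

By the chain rule, the left side is a sum of two terms. The first is the divergence of $(\yy,\XX\WW)$ given $\WW$. By superadditivity, convexity and lower semicontinuity, it is at least
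\[
n\KL\big(\E\hat P_{\WW}\,\|\,\nu_Y\otimes\N(0,I_k)\big)\ge nD(\nu)-o(n).
\]
So the second term is $o(n)$. This term is the divergence of $\XX\WW_\perp$, given $(\WW,\yy,\XX\WW)$, from the standard Gaussian. Talagrand's inequality provides a standard Gaussian matrix $\ZZ$, independent of $(\WW,\yy,\XX\WW)$, with $\E\|\XX\WW_\perp-\ZZ\|_F^2=o(n)$.

Draw an independent sample $(\bar y_i,\bar u_i)_{i\le n}$ from $\nu$. Reorder it to match $(y_i,\WW^\top\xx_i)_{i\le n}$ optimally, and set $\bar\xx_i=\WW\bar u_i+\WW_\perp\zz_i$. The average $\rho$-distance between $(y_i,\xx_i)$ and $(\bar y_i,\bar\xx_i)$ tends to zero in mean. Finally, apply to both data sets the same independent uniform permutation of the samples and the same uniform orthogonal transformation of $\R^d$. Their laws are then exactly $\P_{\nu'}$ and $\P_\nu$.
\end{proof}

\subsection{There are few witnesses}

\begin{lem}\label{lem:few}
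For every $\eta>0$ there is $\delta>0$ such that, with $\P_{\nu'}$-probability tending to one, $\cW_\delta$ has an $\eta$-net in Frobenius norm of size at most $e^{\eta d}$.
\end{lem}

\begin{proof}
Let $E_n$ be the event that there is no such net. Let $\GG$ be an independent standard Gaussian $d\times k$ matrix. On $E_n$, Sudakov's inequality gives
\[
\E_{\GG}\sup_{\WW_0\in\cW_\delta}\langle\GG,\WW_0Q^{1/2}\rangle\ge c\sqrt d,
\]
where $c>0$ depends only on $\eta$ and $Q$. If \eqref{eq:gibbs} also holds, then by Jensen's inequality, for $t>0$,
\[
\log\mathcal Z(0)+\frac{t^2kd}2=\log\E_{\GG}\mathcal Z(t\GG)\ge d\big(\Lambda_\nu-\eps+tc-t\eps\sqrt k\big).
\]
Take $t=c/k$ and $\eps$ small. Then $\log\mathcal Z(0)\ge d(\Lambda_\nu+c^2/(4k))$. Markov's inequality gives $\P_0(E_n)\le e^{-d(\Lambda_\nu+c^2/(4k))}+e^{-Ld}$. Take $L$ large, and apply Theorem \ref{thm:wit}(c) to $\nu'$.
\end{proof}

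\subsection{Proof of Theorem \ref{thm:id}}

Congruence is an equivalence relation, by the gluing lemma. It implies (ii), because projections are contractions. Clearly (ii) implies (i).

Let $\nu^\circ$ be a visible part of $\nu$. Then $\Lambda_{\nu^\circ}=\Lambda_\nu$, and by minimality of the rank, \emph{every} maximizer of $\Psi_{\nu^\circ}$ is nonsingular. The witness of $\nu^\circ$ is feasible under $\nu$. So Lemma \ref{lem:cong} shows that $\nu^\circ$ and $\nu$ are congruent. If $\nu^\circ$ has dimension zero, this follows directly from Proposition \ref{prop:kl}(a) and Talagrand's inequality. An orthogonal transformation of a model does not change the law of its data. Hence (iv) implies (iii).

It remains to show that (i) implies (iv). Replace $\nu$ and $\nu'$ by visible parts, keeping the value of $m$. This does not change the feasible sets. From now on $k,k'\le m$ denote the dimensions of the visible parts.

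\medskip
\emph{Step 1: congruence.} By (i) and Theorem \ref{thm:wit}(a), a witness of $\nu$ is feasible under $\nu'$. Theorem \ref{thm:wit}(b) for $\nu$ and (c) for $\nu'$ then give $\Lambda_{\nu'}\ge\Lambda_\nu$. By symmetry the two are equal. If they vanish, then $k=k'=0$ and we are done. Otherwise, Lemma \ref{lem:cong} shows that the models are congruent.

Discarding samples preserves congruence. So the same argument gives
\[
\Lambda_\nu(\beta)=\Lambda_{\nu'}(\beta)=:\Lambda(\beta)\qquad\text{for all }0<\beta\le\alpha .
\]
The function $\Lambda$ is convex. As $\beta\uparrow\alpha$, limits of maximizers at ratio $\beta$ are maximizers at ratio $\alpha$. We can therefore fix $\beta<\alpha$ at which $\Lambda$ is differentiable and all maximizers of both potentials are nonsingular. Let $Q,Q'$ be maximizers at this ratio. Then
\begin{equation}\label{eq:slope}
D(\nu_Q)=D(\nu'_{Q'})=\partial_\beta\Lambda(\beta).
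\end{equation}

\emph{Step 2: held-out samples.} Fix $\beta_1\in(\beta,\alpha)$. Call the first $\lfloor\beta d\rfloor$ samples the training set, and the next $\lfloor(\beta_1-\beta)d\rfloor$ the test set.

Apply Lemma \ref{lem:amp} to the training set of data drawn from $\nu$. It gives a frame $\WW$ whose training law tends to $P_Q$. Since $\VV^\top\WW=Q^{1/2}$, its test law tends to $\nu_Q$. By congruence, the same frame has the same two limits on the coupled data drawn from $\nu'$. We work with these data from now on. They also admit a frame $\WW'$ whose training law tends to the witness of $\nu'$ at $Q'$, and whose test law tends to $\nu'_{Q'}$.

Apply Lemma \ref{lem:few} at ratio $\beta$ to both witnesses, with $\eta\to0$ slowly. It gives two lists of frames, each of size $e^{o(d)}$, which \emph{depend only on the training set}. (A list is declared empty if the net does not exist.) With high probability they contain frames within $o(1)$ of $\WW$ and $\WW'$.

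For each pair of frames from these lists, choose a frame in $O(d,k+k')$ whose range contains both. Call the resulting list $\mathcal L$. With high probability, some $\tilde\WW\in\mathcal L$ satisfies
\[
\WW=\tilde\WW A_n+o(1),\qquad \WW'=\tilde\WW A_n'+o(1),
\]
where $A_n$ and $A_n'$ have orthonormal columns.

Let $J_n$ be the empirical law of the test set along $\tilde\WW$. Since $\E\|\XX\|_\op^2=O(n)$, the triples $(J_n,A_n,A_n')$ form a tight sequence. Take $(J,A,A')$ in the support of a subsequential limit law. Then
\begin{equation}\label{eq:marg}
J[A]=\nu_Q,\qquad J[A']=\nu'_{Q'} .
\end{equation}

\emph{Step 3: the joint law has no excess divergence.} Let $g$ be Lipschitz on $\cY\times\R^{k+k'}$, with $\E e^{g(Y,Z)}=1$. Fix $\eps>0$, and take $\delta$ from Theorem \ref{thm:wit}(b) at ratio $\beta$. Consider the event that both of the following hold:
\begin{itemize}
\item the training set has a projection with law within $\delta$ of $P_Q$;
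\item along some frame of $\mathcal L$, the test average of $g$ exceeds $\int g\,\de J-\eps$.
\end{itemize}
Its $\P_{\nu'}$-probability does not tend to zero. Under $\P_0$, the test set is independent of the training set. By Markov's inequality and a union bound over $\mathcal L$, the null probability of the event is at most
\[
\exp\Big(-d(\Lambda(\beta)-\eps)-d(\beta_1-\beta)\Big(\int g\,\de J-\eps\Big)+o(d)\Big).
\]
Apply Theorem \ref{thm:wit}(c) at ratio $\beta_1$. Letting $\eps\to0$ and optimizing over $g$, we obtain
\[
D(J)\le\frac{\Lambda(\beta_1)-\Lambda(\beta)}{\beta_1-\beta}.
\]
Now let $\beta_1\downarrow\beta$. Sublevel sets of the divergence are weakly compact. By \eqref{eq:slope}, we obtain a triple $(J,A,A')$ that satisfies \eqref{eq:marg} and $D(J)\le D(\nu_Q)=D(\nu'_{Q'})$.

\medskip
\emph{Step 4: reading off the model.} We have $D(J)\le D(J[A])$. By the chain rule, the density of $J$ with respect to $\nu_Y\otimes\N(0,I)$ must then be $p_Q(y,A^\top x)$. Likewise, it equals the density of $\nu'_{Q'}$ evaluated at $(y,A'^\top x)$. Take logarithmic gradients in $x$, and compute their second moments under $J$. By \eqref{eq:fisher} at ratio $\beta$,
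\[
A\,Q^2(I-Q)^{-1}A^\top=A'\,Q'^2(I-Q')^{-1}A'^\top .
\]
Both $Q$ and $Q'$ are nonsingular, so $A$ and $A'$ have the same range. Thus $k=k'$ and $A'=AO$ for an orthogonal $O$. The map $q\mapsto q^2/(1-q)$ is injective on $(0,1)$, so $Q'=O^\top QO$. By \eqref{eq:marg},
\[
\nu'_{Q'}=J[AO]=\nu[Q^{1/2}O]=(\nu[O])_{Q'} .
\]
Gaussian characteristic functions do not vanish, and $Q'$ is invertible. Deconvolving conditionally on the label gives $\nu'=\nu[O]$.\qed

\section{Proof of Proposition \ref{prop:kl}}\label{app:kl}

\subsection{Side information}

Let $\nu$ be regular, with density $p$. For $R\succeq0$, suppose that we observe $j$ samples together with $\bm\Xi_R=\sqrt d\,\VV R+\GG R^{1/2}$, where $\GG$ is an independent standard Gaussian matrix. Define
\[
F_j(R)=\log\int\prod_{i\le j}p(y_i,\WW^\top\xx_i)\,
e^{\sqrt d\langle\bm\Xi_R,\WW\rangle-\frac d2\Tr R}\,\de\WW,
\qquad f_j(R)=\frac1d\,\E F_j(R).
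\]
Then $d\,f_n(0)=\KL(\P_\nu\|\P_0)$.

Write $\langle\cdot\rangle$ for the posterior average. Let $\MM=\langle\WW\rangle$ and $\hat Q=\MM^\top\MM$, and let $\bm\Gamma$ be the posterior covariance of $\WW$, viewed as a vector in $\R^{dk}$. Along a ray $R+tS$ with $S\succeq0$, realize $\bm\Xi$ as a Brownian motion with drift $\sqrt d\,\VV S$. By It\^o's formula, $\MM_t$ is a martingale, and
\begin{equation}\label{eq:ito}
F_j(R+tS)-F_j(R)=\frac d2\int_0^t\Tr(S\hat Q_r)\,\de r+\mathcal M_t .
\end{equation}
Here $\mathcal M$ is a martingale with $\E\mathcal M_t^2\le td\Tr S$. In particular $\nabla f_j=\frac12\E\hat Q$. For $S=I$ we also have
\begin{equation}\label{eq:loc}
\frac{\de}{\de t}\E\|\MM_t\|_F^2=d\,\E\|\bm\Gamma_t\|_F^2 .
\end{equation}

Next we bound $f_0$. Let $\GG'$ be an independent standard Gaussian $d\times k$ matrix with polar factor $\WW$. Then $\E[\GG'\mid\WW]=c_d\sqrt d\,\WW$ with $c_d\to1$, and $\E[\GG'^\top\GG'\mid\WW]=dI$. By Jensen's inequality,
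\[
e^{F_0(R)}\le\E_{\GG'}\exp\big(c_d^{-1}\langle\bm\Xi_R,\GG'\rangle-\tfrac12\Tr(R\GG'^\top\GG')\big).
\]
Evaluate the Gaussian integral and use $\E\bm\Xi_R^\top\bm\Xi_R=d(R^2+R)$. This gives
\begin{equation}\label{eq:init}
f_0(R)\le\frac1{2c_d^2}\Tr R-\frac12\log\det(I+R).
\end{equation}

\begin{lem}\label{lem:hj}
For every regular $\nu$ and every $\eta\ge0$,
\[
\limsup_nf_n(\eta I)\le\lambda:=\sup_{0\preceq Q\prec I}\Big\{\Psi_\nu(Q)+\frac\eta2\Tr Q\Big\}.
\]
\end{lem}

\begin{proof}
The function $Q\mapsto D(\nu_Q)$ is monotone, and by regularity it is continuous on $0\preceq Q\preceq I$. Hence
\[
\omega(\eps):=\sup\{D(\nu_Q)-D(\nu_{Q'}):\ Q\preceq Q'+4\eps I\}\longrightarrow0\quad\text{as }\eps\to0.
\]
For $\tau\in[0,1]$ and $R\succ0$, define
\begin{align*}
\phi_0(\tau,R)&=\max_{0\preceq Q\prec I}\Big\{\tfrac12\Tr\big((R-\tau\eta I)Q\big)-(1+\eps-\tau)\kappa(Q)\Big\},\\
\phi(\tau,R)&=\phi_0(\tau,R)+2\eps(\Tr R-\log\det R)+\tau\big(\lambda+\alpha\omega(\eps)+\eps\big).
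\end{align*}
Since $\kappa$ is strongly convex, the maximizer $\tilde Q$ is unique and $\phi$ has a locally Lipschitz gradient. By the envelope theorem and the definition of $\lambda$,
\begin{equation}\label{eq:super}
2\nabla_R\phi\preceq\tilde Q+4\eps I,\qquad
\partial_\tau\phi\ge\alpha D(\nu_{\tilde Q})+\alpha\omega(\eps)+\eps .
\end{equation}
We claim that $f_j(R)\le\phi(j/n,R)$ for all $j\le n$ and $R\succ0$, once $n$ is large. The lemma follows from the claim, because $f_n(\eta I)\le f_n((\eta+\eps)I)$ and $\phi(1,(\eta+\eps)I)\to\lambda$ as $\eps\to0$.

\emph{Step 1: a contact point.} Suppose that the claim fails along a subsequence. Direct maximization gives
\[
\phi_0(0,R)\ge\tfrac12(1-\eps)\Tr R-\tfrac12\log\det(I+R).
\]
Also $\Tr R-\log\det R\ge\frac12\Tr R$. So by \eqref{eq:init}, the claim holds at $j=0$.

Further, $f_j\le f_0+C$ and $\phi_0(\tau,R)\ge\phi_0(0,R)-k\eta/2$. For large $n$ we deduce
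\[
f_j(R)-\phi(j/n,R)\le C-\eps\Tr R+2\eps\log\det R .
\]
The difference therefore attains a positive maximum at some $(j,R)$ with $j\ge1$. The matrix $R$ lies in a compact set of positive definite matrices that does not depend on $n$. At this point,
\begin{equation}\label{eq:contact}
\E\hat Q=2\nabla_R\phi,\qquad n\big(f_j(R)-f_{j-1}(R)\big)\ge\partial_\tau\phi-o(1).
\end{equation}

\emph{Step 2: concentration at the contact point.} The function $u(t)=f_j(R+tI)$ is convex by \eqref{eq:loc}. Maximality gives $u(t)-u(0)-tu'(0)\le Ct^2$ for $0\le t\le1$. By \eqref{eq:loc} again,
\[
\E\|\bm\Gamma\|_F^2\le C/d,\qquad
\E\|\MM_t-\MM_0\|_F^2=2\big(u'(t)-u'(0)\big)\le Ct\quad(t\le1/2).
\]
The second bound also holds along any ray with $0\preceq S\preceq I$, since $\E\|\MM\|_F^2$ is monotone in $R$.

The conditional law of $F_j$ given $\VV$ does not depend on $\VV$. The Efron--Stein and Gaussian Poincar\'e inequalities thus give ${\rm Var}\,F_j\le Cd$. Dividing \eqref{eq:ito} by $td/2$, we find
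\[
{\rm Var}\,\Tr(S\hat Q)\le C\big(t+1/(dt^2)\big).
\]
Taking $t=d^{-1/3}$ shows that $\hat Q-\E\hat Q\to0$ in probability.

\emph{Step 3: adding a sample.} Let $\bar p(y,\xx)=\langle p(y,\WW^\top\xx)\rangle$ be the predictive density of a new sample, with respect to the null. Then
\[
d(f_{j+1}-f_j)=\E\int\bar p\log\bar p,
\]
where the integral is over one null sample. By exchangeability and convexity of the divergence, this quantity is nondecreasing in $j$.

Compare $\bar p$ with $\tilde p(y,\xx)=\E_Z\,p(y,\MM^\top\xx+(I-\hat Q)^{1/2}Z)$. By symmetry of the Gaussian kernel, $\int\tilde p\log\tilde p=D(\nu_{\hat Q})$. Let $\Theta(A)=\E[p(Y,G)p(Y,G')]$, where $G,G'$ are jointly Gaussian standard vectors with cross-covariance $A$, independent of $Y$. This function is continuous on contractions. For independent posterior samples $\WW,\WW'$,
\[
\int(\bar p-\tilde p)^2=\big\langle\Theta(\WW^\top\WW')\big\rangle-2\big\langle\Theta(\WW^\top\MM)\big\rangle+\Theta(\hat Q).
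\]
Both $\WW^\top\WW'$ and $\WW^\top\MM$ have posterior mean square distance at most $C\|\bm\Gamma\|_\op$ from $\hat Q$. By Step 2, the last display tends to zero in mean. Therefore
\[
n(f_j-f_{j-1})\le n(f_{j+1}-f_j)=\alpha D(\nu_{\E\hat Q})+o(1)\le\alpha D(\nu_{\tilde Q})+\alpha\omega(\eps)+o(1).
\]
The final inequality uses the first parts of \eqref{eq:super} and \eqref{eq:contact}. The conclusion contradicts their second parts.
\end{proof}

\subsection{Completion of the proof}

(a) For regular $\nu$, this is Lemma \ref{lem:hj} with $\eta=0$. In general, we use the identity
\[
\KL(\P_\nu\|\P_0)=nD(\nu)-I_\nu(\VV;\yy,\XX).
\]
Data from the regularization $\nu'$ can be produced from data from $\nu$ and the bits $B_i$. Replace $\xx_i$ by $\sqrt s\,\xx_i+\sqrt{1-s}\,\zz_i'$ if $B_i=1$, and by $\zz_i'$ otherwise, with fresh Gaussian vectors $\zz_i'$. Hence $I_{\nu'}\le I_\nu+n\hh$. By \eqref{eq:reg},
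\[
\limsup_n\frac1d\KL(\P_\nu\|\P_0)\le\Lambda_\nu+2\alpha\hh+\alpha\big(D(\nu)-D(\nu')\big).
\]
Let $(s,b)\to(1,0)$, and use the lower semicontinuity of $D$.

(b) Apply Lemma \ref{lem:hj} to $\nu'$, and consider the ray $R=tI$. By \eqref{eq:reg}, \eqref{eq:ito} and $f_n(0)\ge0$,
\[
\frac1\eta\int_0^\eta\E\|\MM_t\|_F^2\,\de t\le\frac{2\alpha\hh}\eta+\frac{k\eta}{2(1-s^2)}+o(1).
\]
By \eqref{eq:loc}, $\int_0^\eta\E\|\bm\Gamma_t\|_F^2\,\de t\le k/d$. For every $t\ge0$, Jensen's inequality gives
\[
\E\|\langle\WW\WW^\top\rangle_0\|_\op\le\E\|\langle\WW\WW^\top\rangle_t\|_\op\le\E\|\MM_t\|_F^2+k\,\E\|\bm\Gamma_t\|_\op .
\]
Average over $t\in[0,\eta]$, and take $\eta=\sqrt{\hh}$.\qed

\end{document}
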